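# Quantizer Alphabet Exponents for Gaussian Wyner-Ziv and Distributed Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Test channels with finitely many levels are studied for Gaussian sources with quadratic distortion. For Wyner-Ziv (WZ) coding with jointly Gaussian side information, the smallest excess rate with $M$ levels is shown to be $e^{-\gamma M+o(M)}$, with $\gamma$ in closed form for all positive rates and side information variances. Gauss-Hermite nodes with cyclically reused labels attain $\gamma$, while every scheme with a scalar modulo interval and uniform dither has a strictly smaller exponent. For two encoders and a mean-square error weighted by the inverse target covariance, the exponent of the excess Berger-Tung sum rate is determined within a factor of four. It is determined exactly if the Gaussian descriptions have correlation at most $1/2$ in magnitude, or if one alphabet is sufficiently large relative to the other.

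## I. Introduction

Multilevel polar codes implement WZ and distributed source (DS) coding with a finite quantizer alphabet, using one binary code per bit level. Şener et al. [1], [2] combine $M$-ary amplitude shift keying (ASK) with a modulo interval, dithering, and truncated Gaussian shaping. As the alphabets and intervals grow, their schemes approach the WZ rate [3] and the corner points of the Berger-Tung region [4], [5].

The modulo operator lets distant source values share a label, because the decoder can tell them apart. We ask how many levels this reuse can save, and whether a modulo interval is the best way to reuse labels.

### A. Finite Quantizer Alphabets

Alphabet-constrained rate-distortion functions appear in [6] and, recently, in [7]. For channel coding, Wu and Verdú [8] use Gauss quadrature to make the gap to capacity exponentially small in the constellation size. Ma, Wu, and Yang [9] determine the order of the exponent for the underlying Gaussian mixture approximation. Scaled Gauss-Hermite rules are applied to Gaussian kernels in [10].

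In these approximation problems each label represents one node. With side information or a second encoder, a label can represent many nodes, so bounding the number of nodes does not bound the alphabet size.

### B. Contributions and Organization

We consider single-letter test channels with arbitrary common randomness. Our results are as follows.

- We find the exact alphabet exponent of WZ coding with jointly Gaussian side information. Label reuse is unnecessary below an explicit side information threshold. Dithered modulo schemes are strictly suboptimal at every finite positive side information variance.
- For two Gaussian sources and a weighted mean-square error, we bound the sum-rate exponent within a factor of four by two individual terms and one joint term. We find it exactly in two regimes. In one of them, each encoder needs only the alphabet it would need if the other's Gaussian description were given to the decoder.

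The main step shows that every nearly optimal test channel is close to a labeled set of Gaussian bumps. Several other ingredients are borrowed. Cyclic labels are scalar coset binning [11], our node count is a Christoffel-function form of Landau's density argument [12], and the labeling constraints are those of zero-error coding [13].

Sec. II reviews the coding problems and Hermite functions. Sec. III states the results, and Secs. IV and V prove them. Sec. VI compares with modulo coding, and Sec. VII concludes.

## II. Preliminaries

### A. Notation

Logarithms are natural. The density of $\mathcal N(0,\sigma^2)$ is $\phi_\sigma$, and $\phi=\phi_1$. We write $\mathrm{KL}$ for divergence and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ for nonnegative $f,g$. Recall that $H$ is a metric, that $H^2\le \mathrm{KL}$ for probability densities, and that $H^2(\sum f_i,\sum g_i)\le\sum H^2(f_i,g_i)$.

Let $S$ have the semicircle density $\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$. Define $F(t)=\Pr[|S|<t]$, so that $F(t)=1$ for $t\ge1$ and
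$$F(t)=\tfrac2\pi\big(\arcsin t+t\sqrt{1-t^2}\big),\qquad 0\le t\le1 .$$

The proofs use a parameter $\lambda\to\infty$ proportional to the alphabet sizes, and $\epsilon=e^{-\lambda}$. Positive constants $c,C$ do not depend on $\lambda$ or on the test channel. We write $a\lesssim b$ if $a\le C\lambda^Cb$ for large $\lambda$.

### B. Wyner-Ziv Rates

Let $X=Y+Z$, where $Y,Z$ are independent zero-mean Gaussians with positive variances and the decoder knows $Y$. For $0<\mathcal D<\sigma_z^2$, the WZ rate $R=\frac12\log(\sigma_z^2/\mathcal D)$ is attained by a Gaussian description $V=X+\check Z$.

*We scale the source so that $\check Z$ has unit variance.* Then
$$s^2:=\sigma_{v|y}^2=1+\sigma_z^2=e^{2R},\qquad \mathcal D=\sigma_z^2/s^2 .$$
With $\mu(v,y)=y+\mathcal D(v-y)$, we have
$$p(x,y)\,\phi(x-v)=p_Y(y)\,\phi_s(v-y)\,\phi_{\sqrt{\mathcal D}}\big(x-\mu(v,y)\big).\tag{1}$$

An $M$-level test channel is a kernel $P(u|x,t)$ with $M$ outputs, where the common randomness $T$ is independent of $(X,Y)$. Let $\hat X=\mathrm E[X|U,Y,T]$. The excess rate $\Delta_{\rm WZ}(M)$ is the infimum of $I(U;X|Y,T)-R$ subject to $\mathrm E[(X-\hat X)^2]\le\mathcal D$.

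Define the *gap* of a test channel as
$$\Gamma=I(U;X|Y,T)-R+\frac{\mathrm E[(X-\hat X)^2]-\mathcal D}{2\mathcal D}
=\mathrm E\big[\mathrm{KL}\big(P_{X|U,Y,T}\,\|\,\mathcal N(\hat X,\mathcal D)\big)\big].\tag{2}$$
The second equality follows by expanding the mutual information into differential entropies.

### C. Berger-Tung Sum Rate

Let $\boldsymbol X=(X_1,X_2)^T$ be zero-mean Gaussian with correlation coefficient $0<|\rho|<1$. Fix independent Gaussian description noises, and scale the sources so that these have unit variance. Then $\boldsymbol V=\boldsymbol X+\check{\boldsymbol Z}$ has error covariance $K=(Q_{\boldsymbol X}^{-1}+I_2)^{-1}$ and sum rate $R_\Sigma=\frac12\log(|Q_{\boldsymbol X}|/|K|)$.

Encoder $l$ uses a test channel $P(u_l|x_l,t)$ with $M_l$ outputs. Let $\hat{\boldsymbol X}=\mathrm E[\boldsymbol X|\boldsymbol U,T]$ and
$$d=\mathrm E\big[(\boldsymbol X-\hat{\boldsymbol X})^TK^{-1}(\boldsymbol X-\hat{\boldsymbol X})\big].$$
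The excess sum rate $\Delta_{\rm DS}(M_1,M_2)$ is the infimum of $I(\boldsymbol X;\boldsymbol U|T)-R_\Sigma$ subject to $d\le2$. The gap is now
$$\Gamma=I(\boldsymbol X;\boldsymbol U|T)-R_\Sigma+\tfrac12(d-2)
=\mathrm E\big[\mathrm{KL}\big(P_{\boldsymbol X|\boldsymbol U,T}\,\|\,\mathcal N(\hat{\boldsymbol X},K)\big)\big].\tag{3}$$
In particular, $R_\Sigma$ is the smallest sum rate with $d\le2$.

### D. Hermite Functions

Let $\psi_k$ be the orthonormal Hermite functions, so $\psi_k(\xi)$ is a polynomial of degree $k$ times $e^{-\xi^2/2}$. We use the following standard facts [14], [15].

1. We have $|\psi_k|\le1$, $\int|\psi_k|\le C\sqrt{k+1}$, and $\psi_k''+(2k+1-\xi^2)\psi_k=0$.
2. For $0<\theta<1$, Mehler's formula is
$$\sum_k\theta^k\psi_k(\xi)\psi_k(\xi')=\frac{1}{\sqrt{\pi(1-\theta^2)}}\exp\Big(-\frac{(1+\theta^2)(\xi^2+\xi'^2)-4\theta\xi\xi'}{2(1-\theta^2)}\Big).$$
3. The zeros $\xi_1<\dots<\xi_n$ of $\psi_n$ satisfy $\xi_j^2<2n$. The empirical law of $\xi_j/\sqrt{2n}$ converges to the law of $S$.
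4. Under the density $\frac1n\sum_{k<n}\psi_k(\xi)^2$, each moment of $\xi/\sqrt{2n}$ converges to that of $S$.

For a scaled source $X\sim\mathcal N(0,\sigma_x^2)$, define
$$\beta=\sqrt{1+2\sigma_x^2},\qquad \ell=\log\frac{\beta+1}{\beta-1},\qquad \theta=e^{-\ell/2},\qquad r=\sqrt{2\beta\lambda/\ell}.\tag{4}$$
We also use $g_k(v)=\psi_k(v/\sqrt\beta)$ and the projection kernel
$$\Psi(v,v')=\frac1{\sqrt{2\beta}}\sum_{k<n}\psi_k\Big(\frac v{\sqrt{2\beta}}\Big)\psi_k\Big(\frac{v'}{\sqrt{2\beta}}\Big).$$
For finitely many nodes $v_j$ with weights $w_j>0$, set
$$G(x)=\sum_jw_j\phi(x-v_j),\qquad \delta_k=\sum_jw_jg_k(v_j)-\int g_k .$$

**Lemma 1.** Let $\zeta^2=\mathrm E[(\sqrt{G(X)}-1)^2]$. There is a constant $c_0>0$ such that
$$\mathrm E[(G(X)-1)^2]=c_0^2\sum_k\theta^{2k}\delta_k^2,\tag{5}$$
$$|\delta_k|\le C\big(\theta^{-k}\zeta+\theta^{-2k}\zeta^2\big).\tag{6}$$

*Proof.* Let $e_k(x)=\sqrt b\,\psi_k(bx)$ with $b^2=\beta/(\beta^2-1)$. Since $(1+\theta^2)/(1-\theta^2)=\beta$, Mehler's formula gives
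$$\sqrt{p_X(x)}\,\phi(x-v)=c_0\sum_k\theta^ke_k(x)g_k(v).$$
Hence $\sqrt{p_X}\,(G-1)=c_0\sum_k\theta^k\delta_ke_k$, which proves (5).

Mehler's formula on the diagonal, with parameter $\theta^2$, gives $\sum_k\theta^{2k}e_k^2=Cp_X$. Thus $|e_k|\le C\theta^{-k}\sqrt{p_X}$. Now use
$$c_0\theta^k\delta_k=\int e_k\sqrt{p_X}\,(G-1),\qquad |G-1|\le2|\sqrt G-1|+(\sqrt G-1)^2 .$$
Apply the Cauchy-Schwarz inequality to the first term and the pointwise bound to the second. ∎

## III. Alphabet Exponents

### A. WZ Coding

**Theorem 1.** In the setting of Sec. II-B, let $t=s\sqrt{\ell/\beta}$. Then
$$\lim_{M\to\infty}-\frac1M\log\Delta_{\rm WZ}(M)=\gamma:=\frac{2\ell}{F(t)}.\tag{7}$$

An excess rate of $e^{-\lambda}$ requires about $\lambda/(2\ell)$ nodes, spread over $[-r,r]$ by the semicircle law. Only the fraction $F(t)$ lying in the central window $|v|<tr=s\sqrt{2\lambda}$ needs distinct labels.

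For fixed $\sigma_z^2$, the parameter $t$ decreases from above $1$ to $0$ as $\sigma_y^2$ grows. Thus there is a unique threshold, at $t=1$, below which the exponent is attained without reusing any label. Since $\beta/\ell=\sigma_x^2+1/3+o(1)$ for large $\sigma_x^2$, the threshold tends to $\sigma_y^2=2/3$ as $R\to\infty$, in units of the description noise variance.

### B. DS Coding

Define $\beta_l,\ell_l,r_l$ by (4) for $X_l$. Let $\varrho$ be the correlation coefficient of $(V_1,V_2)$, and set
$$s_l^2=(1-\varrho^2)\sigma_{v_l}^2,\qquad t_l=s_l\sqrt{\ell_l/\beta_l},\qquad \gamma_l=2\ell_l/F(t_l).$$
Thus $\gamma_1$ is the WZ exponent of $X_1$ with side information $V_2$, and likewise for $\gamma_2$. For independent semicircle variables $S_1,S_2$, define
$$\Pi=\Pr\Big[\frac{S_1^2}{t_1^2}+\frac{S_2^2}{t_2^2}-2\varrho\frac{S_1S_2}{t_1t_2}<1\Big],\qquad \gamma_{12}=\frac{4\ell_1\ell_2}{\Pi}.$$

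**Theorem 2.** In the setting of Sec. II-C, fix $m_1,m_2>0$ and let $M_l=\lceil m_lM\rceil$. Let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $-\frac1M\log\Delta_{\rm DS}(M_1,M_2)$. Set $a_l=1/(\gamma_lm_l)$ and $a_{12}=1/\sqrt{\gamma_{12}m_1m_2}$.

(a) We have
$$\max(a_1,a_2,a_{12})\le\frac1{\overline\gamma}\le\frac1{\underline\gamma}\le a_1+a_2+a_{12}+\min(a_1,a_2).\tag{8}$$

(b) Let $\gamma_*=\min(\gamma_1m_1,\gamma_2m_2)$. If $|\varrho|\le1/2$, or if $\gamma_*\le2\ell_lm_l$ for some $l$, then $\underline\gamma=\overline\gamma=\gamma_*$.

The individual rate bounds of the Berger-Tung region cannot both be tight for dependent sources. In contrast, part (b) shows that both individual alphabet bounds are met simultaneously when $|\varrho|\le1/2$.

Part (b) cannot hold for all $\varrho$. Take equal scaled variances and $m_1=m_2$, and let $|\varrho|\to1$. Then $\sigma_{x_l}^2\to\infty$ and $t_l\sim\sqrt{1-\varrho^2}\to0$. The event defining $\Pi$ eventually contains $\{|S_2|<\frac12,\ |S_1-\varrho S_2|<\frac{t_1}2\}$, so $\Pi\ge ct_1$ and
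$$a_l/a_{12}=F(t_l)/\sqrt\Pi\to0 .$$
In this limit the joint term dominates, and the ratio of the two bounds in (8) tends to one.

## IV. Achievability

We first construct test channels with $\Gamma\lesssim\epsilon$ and no common randomness. Sec. IV-D then enforces the distortion constraint.

### A. Encoder

Let $n=\lceil\lambda/(2\ell)\rceil$, $v_j=\sqrt{2\beta}\,\xi_j$, and $w_j=1/\Psi(v_j,v_j)$. This is the Gauss rule for polynomials times $e^{-v^2/(2\beta)}$, so $\delta_k=0$ for $k<2n$. The encoder draws an index $J$ with
$$P(j|x)=w_j\phi(x-v_j)/G(x)\tag{9}$$
and outputs a label of $J$.

The weights satisfy $c/n\le w_j\le C\sqrt n$. The lower bound follows from $|\psi_k|\le1$. For the upper bound, the Christoffel-Darboux formula gives $w_j=2\sqrt{2\beta}/\psi_n'(\xi_j)^2$. By the differential equation, the function
$$\psi_n^2+\psi_n'^2/(2n+1-\xi^2)$$
is nondecreasing in $|\xi|<\sqrt{2n+1}$. Its value at zero is at least $c/\sqrt n$ by Stirling's formula. Since $\xi_j^2<2n$, we obtain $\psi_n'(\xi_j)^2\ge c/\sqrt n$.

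It follows that $|\delta_k|\le C(n^{3/2}+\sqrt k)$. As $\theta^{4n}\le\epsilon$, (5) gives
$$\mathrm E[(G(X)-1)^2]\lesssim\epsilon,\qquad \Pr[G(X)<1/2]\lesssim\epsilon.\tag{10}$$
Truncating at $C\sqrt\lambda$ shows that, for any event $B$ and any fixed Gaussian variable $W$,
$$\mathrm E[(\lambda+W^2)1_B]\lesssim\Pr[B]+\epsilon.\tag{11}$$
We have $G-1-\log G\le C(G-1)^2$ where $G\ge1/2$. Keeping one term of $G$ gives $-\log G(x)\le C(\lambda+x^2)$ everywhere. Therefore
$$\mathrm E[G(X)-1-\log G(X)]\lesssim\epsilon.\tag{12}$$

Finally, the empirical distribution function of $v_j/r$ converges uniformly to that of $S$, whose density is even and unimodal. Hence every interval of length $2s\sqrt{2\lambda}=2tr$ contains at most
$$(F(t)+o(1))\,n=(1+o(1))\,\lambda/\gamma\tag{13}$$
nodes.

### B. WZ Decoder

Let $\lambda=xM$ with fixed $0<x<\gamma$, and set $U=J\bmod M$. Let $\hat J$ index the node with label $U$ nearest to $Y$. By (13), $\hat J\ne J$ implies $|v_J-Y|\ge s\sqrt{2\lambda}$.

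Consider the finite measure $\tilde p(j,x,y)=w_j\phi(x-v_j)p(x,y)$. The true law is $\tilde p/G(x)$. By (1), the event $|v_J-Y|\ge s\sqrt{2\lambda}$ has $\tilde p$-mass at most $C\epsilon\sum_jw_j$. With (10), this gives $\Pr[\hat J\ne J]\lesssim\epsilon$.

Under $\tilde p$, the conditional law of $X$ given $(j,y)$ is $\mathcal N(\mu(v_j,y),\mathcal D)$. The chain rule and the log-sum inequality give
$$\mathrm E\big[\mathrm{KL}\big(P_{X|J,Y}\|\mathcal N(\mu(v_J,Y),\mathcal D)\big)\big]\le-\mathrm E[\log G]+\log\mathrm E[G]\le\mathrm E[G-1-\log G].$$
We have $h(X|U,Y)\ge h(X|J,Y)$, and $\hat X$ is at least as good an estimate as $\mu(v_{\hat J},Y)$. Thus
$$\Gamma\le\mathrm E[G-1-\log G]+\frac1{2\mathcal D}\,\mathrm E\big[(X-\mu(v_{\hat J},Y))^2\,1\{\hat J\ne J\}\big]\lesssim\epsilon,\tag{14}$$
where the last step uses (11), (12), and $|v_j|\le C\sqrt\lambda$.

### C. DS Decoder and Labels

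Each encoder uses (9) with its own $n_l$ nodes and function $G_l$. The node pairs form a grid. Define the ellipse
$$\mathcal E=\{\boldsymbol v:\boldsymbol v^TQ_{\boldsymbol V}^{-1}\boldsymbol v<2\lambda\}=\{\boldsymbol v: z_1^2+z_2^2-2\varrho z_1z_2<1\},$$
where $z_l=v_l/(t_lr_l)$.

Suppose that *distinct grid points in $\mathcal E$ have distinct label pairs*. The decoder finds the grid point $\boldsymbol v\in\mathcal E$ with the received labels and outputs $K\boldsymbol v$. If there is no such point, it outputs zero.

The argument of Sec. IV-B now applies with $G=G_1(X_1)G_2(X_2)$. Under the reference measure, the grid point $\boldsymbol v=(v_{1,i},v_{2,j})$ has mass $w_{1,i}w_{2,j}p_{\boldsymbol V}(\boldsymbol v)$ and posterior $\mathcal N(K\boldsymbol v,K)$. Grid points outside $\mathcal E$ have total mass $\lesssim\epsilon$. Moreover, (10), (12), and the Cauchy-Schwarz inequality give
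$$\mathrm E[G-1-\log G]=\sum_l\mathrm E[G_l-1-\log G_l]+\mathrm E[(G_1-1)(G_2-1)]\lesssim\epsilon .$$
Hence $\Gamma\lesssim\epsilon$. It remains to construct the labels.

*Labels for Theorem 2(b).* Let $\lambda=xM$ with $x<\gamma_*$, and label both node sets cyclically. By (13), distinct nodes with equal labels differ by at least $2$ in $z_l$. The difference $(d_1,d_2)$ of two points of $\mathcal E$, in these coordinates, satisfies
$$d_1^2+d_2^2-2\varrho d_1d_2<4.\tag{15}$$
If the points are distinct and have equal labels, then (15) excludes $d_1=0$ and $d_2=0$. So $|d_1|,|d_2|\ge2$. For $|\varrho|\le1/2$, the left side of (15) is then at least $|d_1d_2|\ge4$, a contradiction. If instead $\gamma_*\le2\ell_lm_l$, then $n_l\le M_l$ for large $M$, which forces $d_l=0$. This is again a contradiction.

*Labels for Theorem 2(a).* Assume $a_2\le a_1$ without loss of generality, and let $\lambda=xM$ with $x(a_1+2a_2+a_{12})<1$. Encoder 1 labels cyclically.

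Each node $j$ of encoder 2 defines a *row*, namely the set of consecutive indexes $i$ with $(v_{1,i},v_{2,j})\in\mathcal E$. By (13), every row has at most $b=(1+o(1))\lambda/\gamma_1$ elements, where $b$ is an integer. Split the indexes $i$ into blocks of length $M_1-b$. The number of blocks is bounded. Assign each nonempty row to the block containing its first index.

Encoder 2 uses disjoint label sets for different blocks, and gives different labels to intersecting rows of the same block. Empty rows are labeled arbitrarily. For a grid point in $\mathcal E$, the label $U_2$ identifies the block. The rows of this block lie within $M_1$ consecutive indexes, so $U_1$ identifies $i$. Then $U_2$ identifies $j$.

Label the rows of a block greedily, in order of their first indexes. The number of labels used is at most the largest number of grid points of $\mathcal E$ in a column $i$ of that block. Column $i$ has $n_2(\chi(v_{1,i}/r_1)+o(1))$ such points, uniformly in $i$, where
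$$\chi(y)=\Pr[(r_1y,r_2S)\in\mathcal E].$$
The function $\chi$ is continuous and even, and it is log-concave by Prékopa's theorem [16]. Hence its total variation is $2\chi(0)=2F(t_2)$. Also, $\sum_i\chi(v_{1,i}/r_1)=n_1(\Pi+o(1))$.

Bound each block maximum by the block average plus the block oscillation, padding the last block with zeros. Encoder 2 then needs at most
$$\frac{\lambda^2/\gamma_{12}}{M_1-\lambda/\gamma_1}+\frac{2\lambda}{\gamma_2}+o(\lambda)$$
labels. This is less than $M_2$ for large $M$, because $(1-xa_1)(1-2xa_2)>x^2a_{12}^2$.

### D. Meeting the Distortion Constraint

Write $K=\mathcal D$ in the WZ problem. Redesign the scheme with the description noise variances multiplied by $1+\eta$, where $|\eta|\le1/\lambda$. Keep the numbers of nodes, the labels, and the DS decoder's set of index pairs. All exponents above change by $O(\eta\lambda)=O(1)$. The gap relative to the new target $K_\eta$ is therefore at most some $\epsilon'\lesssim\epsilon$, uniformly in $\eta$.

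Let $K_e$ be the error covariance of the redesigned scheme. Its gap relative to any target $K'$ equals a nonnegative term independent of $K'$ plus $\mathrm{KL}(\mathcal N(0,K_e)\|\mathcal N(0,K'))$. Hence $K_e=K_\eta+O(\sqrt{\epsilon'})$, and its gap relative to $K$ is $O(\epsilon'+\eta^2)$.

The derivative of $K_\eta$ at zero is positive definite. For large $C$, the choices $\eta=\pm C\sqrt{\epsilon'}$ thus give distortions on opposite sides of the constraint. Time-sharing through $T$ meets the constraint with equality. By (2) and (3), the excess rate then equals the gap, which is $O(\epsilon')$. This proves achievability in both theorems.

## V. Converse

A test channel that meets the distortion constraint has a gap no larger than its excess rate. The gap is an average over $T$, so we may fix a value of $T$ without increasing it. We thus consider test channels without common randomness for which $\Gamma\le\epsilon=e^{-\lambda}$, with $\lambda/M$ fixed.

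### A. Structure of Nearly Optimal Test Channels

Let $\epsilon_1=\lambda^3\epsilon$, and let $p(u,y)$ be the joint density of $(U,Y)$.

**Lemma 2.** Suppose an $M$-level WZ test channel has $\Gamma\le\epsilon$ and $M\le C\lambda$. For large $\lambda$, there are at most $C\lambda^{3/2}$ nodes $v_j$, with weights $w_j>0$, labels $u_j$, and open intervals $I_j\subset[-C\sqrt\lambda,C\sqrt\lambda]$, that have the following properties.

(i) Intervals with the same label are disjoint, and $|I_j|\ge c$.

(ii) The function $q_j(y)=w_jp_Y(y)\phi_s(v_j-y)$ has its peak in $I_j$. On $I_j$ we have $\frac12\le p(u_j,y)/q_j(y)\le2$. Outside $I_j$ we have $q_j\le2\epsilon_1$, and $\int_{I_j^c}q_j\le C\epsilon_1$.

(iii) With $G_u(x)=\sum_{j:u_j=u}w_j\phi(x-v_j)$, we have
$$\sum_u\mathrm E\Big[\big(\sqrt{P(u|X)}-\sqrt{G_u(X)}\big)^2\Big]\lesssim\epsilon .$$

*Proof.* Fix a label $u$ of positive probability and write $p(y)=p(u,y)$. Let $\hat x(y)$ and $\nu(y)$ be the mean and variance of $X$ given $(u,y)$. Let $\kappa(y)$ be the corresponding divergence in (2), so that $\int p\kappa\le\epsilon$.

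Define $v(y)$ by $\hat x(y)=\mu(v(y),y)$. Differentiating the Gaussian convolution gives the standard identities $(\log p)'=-y/\sigma_y^2+(\hat x-y)/\sigma_z^2$ and $\hat x'=\nu/\sigma_z^2$. Equivalently,
$$(\log p)'=-\frac y{\sigma_y^2}+\frac{v(y)-y}{s^2},\qquad v'=\frac{\nu/\mathcal D-1}{\sigma_z^2}.\tag{16}$$
The maximum entropy bound gives $2\kappa\ge\nu/\mathcal D-1-\log(\nu/\mathcal D)$. Therefore $|v'|\le C(\sqrt\kappa+\kappa)$.

Choose $L=C\sqrt\lambda$ so that $\Pr[|Y|>L]\le\epsilon$ and $\Omega=\{y:p(y)>\epsilon_1\}\subset[-L,L]$. Note that $\int_\Omega\kappa\le\lambda^{-3}$.

Let $I$ be a component of $\Omega$, let $y^*$ maximize $p$ on $I$, and put $v^*=v(y^*)$. Choose $w$ so that $q(y)=wp_Y(y)\phi_s(v^*-y)$ equals $p$ at $y^*$. By (16),
$$(\log(p/q))'=(v(y)-v^*)/s^2 .$$
Since $p'(y^*)=0$, the function $q$ is a Gaussian of fixed variance centered at $y^*$.

For $y\in I$, let $\bar\kappa(y)$ be the integral of $\kappa$ between $y^*$ and $y$. The Cauchy-Schwarz inequality and $\bar\kappa\le\lambda^{-3}$ give
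$$|v(y)-v^*|\le C\sqrt{L\bar\kappa(y)},\qquad \Big|\log\frac{p(y)}{q(y)}\Big|\le CL\sqrt{L\bar\kappa(y)}\le C\lambda^{-3/4}.\tag{17}$$
Since $p=\epsilon_1$ at the endpoints of $I$, property (ii) follows.

Keep $I$, with node $v^*$, weight $w$, and label $u$, only if $p(y^*)\ge4\epsilon_1$. Then $q$ falls by a factor of at least two between $y^*$ and each endpoint, so $|I|\ge c$. This proves (i) and leaves at most $CL$ intervals per label. Outside the kept intervals, $p$ has mass at most $8L\epsilon_1+\epsilon\lesssim\epsilon$.

It remains to prove (iii). Let $\Gamma_I=\int_Ip\kappa$. By (ii) and the monotonicity of $q$, we have $p\ge p(y)/4$ between $y^*$ and $y$. Thus $p(y)\bar\kappa(y)\le4\Gamma_I$, and (17) gives
$$\int_Ip\,\big[(v-v^*)^2+\log^2(p/q)\big]\lesssim\Gamma_I.\tag{18}$$
On $\mathbb R\times I$, modify the density $p(u,x,y)$ in three steps:

- replace the posterior of $X$ by $\mathcal N(\hat x(y),\mathcal D)$;
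- move its mean to $\mu(v^*,y)$;
- replace $p(y)$ by $q(y)$.

The first step costs at most $\Gamma_I$ in $H^2$, and the other two cost $\lesssim\Gamma_I$ by (18). By (1), the result is $w\phi(x-v^*)p(x,y)$, whose mass outside $\mathbb R\times I$ is at most $C\epsilon_1$. Subadditivity now gives
$$H^2\big(P(u|x)p(x,y),\,G_u(x)p(x,y)\big)\lesssim\epsilon .$$
Summing over the $M$ labels proves (iii). ∎

### B. Counting Nodes

Call a node *heavy* if $w_j\ge\lambda^{-2}$.

**Lemma 3.** For each fixed open interval $\mathcal I$, the number of heavy nodes of Lemma 2 with $v_j/r\in\mathcal I$ is at least $(\Pr[S\in\mathcal I]-o(1))\,\lambda/(2\ell)$.

*Proof.* Lemma 2(iii) and subadditivity give $\zeta^2\lesssim\epsilon$ in Lemma 1. Set $n=\lfloor(\lambda-\sqrt\lambda)/(2\ell)\rfloor$ and fix an integer $k_0\ge0$. By (6), $|\delta_k|\lesssim e^{-\sqrt\lambda/2}$ for $k\le2n+k_0$. Expanding in the orthogonal functions $g_k$ gives
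$$\Big|\sum_jw_jf(v_j)-\int f\Big|\lesssim e^{-\sqrt\lambda/2}\|f\|_2\tag{19}$$
whenever $f$ is a polynomial of degree at most $2n+k_0$ times $e^{-v^2/(2\beta)}$.

First take $f(v)=\Psi(v,v_j)^2/\Psi(v_j,v_j)$. We have $\int f=1$ and $0\le f(v)\le\Psi(v,v)\le n$, so $\|f\|_2\le\sqrt n$. Keeping only the $j$th term in (19) gives, uniformly in $j$,
$$w_j\Psi(v_j,v_j)\le1+o(1).\tag{20}$$

Next take $f(v)=n^{-1}\Psi(v,v)(v/r)^{k_0}$. Fact 4 shows that $\|f\|_2$ is bounded and that $\int f\to\mathrm E[S^{k_0}]$. Consider the measure with mass $w_j\Psi(v_j,v_j)/n$ at $v_j/r$. By (19), all its moments converge to those of $S$, so it converges weakly to the law of $S$.

Nodes that are not heavy carry total mass at most $C\lambda^{3/2}\lambda^{-2}=o(1)$. By (20), each heavy node carries at most $(1+o(1))/n$. The claim follows. ∎

### C. WZ Coding

Fix $0<t'<t$. A heavy node with $|v_j|<t'r$ satisfies
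$$q_j(0)\ge c\lambda^{-2}e^{-(t'/t)^2\lambda}>2\epsilon_1$$
for large $\lambda$. By Lemma 2(ii), $0\in I_j$. By Lemma 2(i), all these nodes have different labels. Lemma 3 therefore gives
$$M\ge(F(t')-o(1))\,\lambda/(2\ell).$$
Letting $t'\uparrow t$ shows that $\Gamma\le e^{-\lambda}$ is impossible for large $M$ if $\lambda/M>\gamma$. This completes the proof of Theorem 1.

### D. DS Coding

Apply the chain rule to (3), conditioning on $X_2$. The Markov chain gives $P_{X_1|X_2,\boldsymbol U}=P_{X_1|X_2,U_1}$. The reference Gaussian has conditional variance
$$1/(K^{-1})_{11}=\sigma_{x_1|x_2}^2/(1+\sigma_{x_1|x_2}^2),$$
which is the WZ distortion for unit description noise. Centering the reference at the true posterior mean can only reduce the divergence.

Hence $U_1$ has WZ gap at most $\epsilon$ with side information $Y=\mathrm E[X_1|X_2]=\omega X_2$, where $\omega\ne0$. The same holds with the encoders exchanged. Lemmas 2 and 3 thus supply labeled nodes for both encoders.

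**Lemma 4.** Fix $0<\tau<1$. For large $\lambda$, distinct pairs of heavy nodes in $\tau\mathcal E$ have distinct label pairs.

*Proof.* Suppose $(i,j)$ and $(i',j')$ both have labels $(u_1,u_2)$. By symmetry, assume $i\ne i'$ and that $I_i$ lies to the left of $I_{i'}$. Define
$$\pi(B)=\Pr[U_1=u_1,U_2=u_2,Y\in B]=\int_Bp(u_1,y)\,P(u_2|y/\omega)\,dy .$$

We first show that $\pi$ has substantial mass on both intervals. Since node $j$ is heavy,
$$P(u_2|x_2)\ge\tfrac12\lambda^{-2}\phi(x_2-v_{2,j})-\big(\sqrt{P(u_2|x_2)}-\sqrt{G_{u_2}(x_2)}\big)^2 .$$
The last term contributes $\lesssim\epsilon$ to $\pi(I_i)$, by Lemma 2(iii) and $p(u_1,y)\le p_Y(y)$. Also,
$$\int_{\mathbb R} q_i(y)\,\phi(y/\omega-v_{2,j})\,dy=w_{1,i}\,p_{\boldsymbol V}(v_{1,i},v_{2,j})\ge c\lambda^{-2}e^{-\tau^2\lambda}.$$
Lemma 2(ii) now gives $\pi(I_i)\ge c\lambda^{-4}e^{-\tau^2\lambda}$. The same bound holds for $\pi(I_{i'})$.

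Let $B$ be the subinterval of length $1/\lambda$ at the right end of $I_i$. At that endpoint $q_i\le2\epsilon_1$, and on $I_i$ we have $|(\log q_i)'|\le C\sqrt\lambda$. Thus $\pi(B)\lesssim\epsilon$.

By (3) and data processing, $H^2(\pi,\pi')\le\epsilon$, where $\pi'$ is a multiple of a Gaussian law with the fixed variance $\omega^2K_{22}$. So $|\sqrt{\pi(B')}-\sqrt{\pi'(B')}|\le\sqrt\epsilon$ for every set $B'$. It follows that $\pi'(B)\lesssim\epsilon$, while $\pi'$ has mass at least $c\lambda^{-4}e^{-\tau^2\lambda}$ on each side of $B$.

However, a Gaussian density of fixed variance is everywhere at least a constant times the smaller of its two tail masses. Hence $\pi'(B)\ge c\lambda^{-5}e^{-\tau^2\lambda}$, a contradiction. ∎

Fix $t'<t_1$. By Lemma 3, encoder 2 has a heavy node with $|v_{2,j}|/r_2$ smaller than any fixed positive number. Pair it with the heavy nodes of encoder 1 that satisfy $|v_{1,i}|<t'r_1$. These pairs lie in $\tau\mathcal E$ for some $\tau<1$, so their first labels differ. Lemma 3 and the limit $t'\uparrow t_1$ give
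$$M_1\ge(1-o(1))\,\lambda/\gamma_1,$$
and likewise $M_2\ge(1-o(1))\,\lambda/\gamma_2$.

Finally, work in the coordinates $v_l/r_l$ and approximate $\mathcal E$ from inside by finitely many disjoint open rectangles. Apply Lemma 3 to their sides and Lemma 4 to their union. This gives
$$M_1M_2\ge(\Pi-o(1))\frac{\lambda^2}{4\ell_1\ell_2}=(1-o(1))\frac{\lambda^2}{\gamma_{12}}.$$
These three bounds prove the first inequality in (8) and the converse in part (b). This completes the proof of Theorem 2.

## VI. Comparison with a Modulo Operator

The WZ scheme of [1], [2] selects one of $M$ levels from $X'=(\alpha X+D)\bmod A$, where the dither $D$ is uniform on the modulo interval.

**Corollary 1.** In the setting of Sec. II-B, consider any sequence of such schemes that meets the distortion constraint. The parameters $A,\alpha$, the shaping rule, and the decoder may depend on $M$. The exponent of the excess rate is at most $\pi e^{-R}/\sqrt2$, which is strictly smaller than $\gamma$.

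*Proof.* The variable $Y'=(\alpha Y+D)\bmod A$ is uniform and independent of $(Y,Z)$, and $X'=(Y'+\alpha Z)\bmod A$. Hence the rate and the minimum mean-square error do not depend on $\sigma_y^2$. Theorem 1 bounds the exponent by $\inf_{\sigma_y}\gamma$.

Since $F(t)<4t/\pi$ and $\beta\ell>2$, we have
$$\gamma>\frac{\pi\sqrt{\beta\ell}}{2s}>\frac{\pi}{\sqrt2\,s}.$$
Both inequalities become equalities as $\sigma_y\to\infty$, and $s=e^R$. ∎

For example, the design in [1] has source variances $2.5$, covariance $2$, and the corner point $(R_1,R_2)=(1,2)$ bits. The description noise variances are $1/3$ and $1/6$. After scaling, encoder 1 has $\beta_1=4$, $\ell_1=\log(5/3)$, $s_1=2$, and $t_1\approx0.715$. The table compares exponents for its WZ problem with side information $V_2$.

| Test channel for encoder 1 | Exponent per level |
|---|---|
| Gauss-Hermite nodes, no label reuse | $2\ell_1\approx1.022$ achieved |
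| Modulo interval and dither | at most $\pi/\sqrt8\approx1.111$ |
| Gauss-Hermite nodes, cyclic labels | $\gamma_1\approx1.238$, optimal |

Encoder 2 has $2\ell_2\approx0.726$, so Theorem 2(b) applies whenever $M_2/M_1\ge1.71$. This includes the ratio of 16-ASK to 8-ASK used in [1]. Along that ratio, $\Delta_{\rm DS}=e^{-\gamma_1M_1+o(M_1)}$. These are asymptotic exponents and do not predict the performance at $M_1=8$.

## VII. Conclusions

We determined the alphabet exponent of WZ coding with jointly Gaussian side information. It is attained by reusing labels cyclically on unequally spaced nodes, and it strictly exceeds the exponent of a dithered modulo interval. For two encoders and the weighted distortion of Sec. II-C, we determined the sum-rate exponent within a factor of four, and exactly under the conditions of Theorem 2(b).

The exact exponent outside those conditions remains open. So do the exponents under separate constraints on the two rates and the two distortions.
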